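\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tu}{\tilde u}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\title{The cost of inner loops in splitting algorithms with relative errors
and the limits of Krylov recycling}
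\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the relative-error Douglas--Rachford, Chambolle--Pock and Davis--Yin methods are applied to a least-squares term, they solve many linear systems with one matrix and slowly changing right-hand sides. We ask how many matrix--vector products an outer iteration needs if the inner solver may reuse all of its earlier work. For condition number $\kappa$ and any tolerance $\sigma\in(0,1)$, the worst-case number lies between $\sqrt\kappa/6$ and $6\sqrt\kappa$, up to a total overhead that is logarithmic in the final accuracy. The upper bound is attained by warm-started MINRES. The lower bound holds for every deterministic inner solver that meets the second operator only through the outer method, and so covers recycling, deflation and extrapolation. The total cost of reaching residual $\eps$ is therefore of exact order $\sqrt\kappa\,\eps^{-2}$. In contrast, the approximate solutions for $N$ outer iterations can always be chosen in a subspace of dimension $O(N^{3/4})$, up to a logarithmic factor, and the exponent $3/4$ is sharp.
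\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the cost of solving the monotone inclusions
\begin{equation}\label{eq:problems}
0\in A_1x+A_2x,\qquad 0\in A_1x+K^*A_2Kx,\qquad 0\in A_1x+A_2x+Bx
\end{equation}
on a real Hilbert space $X$ by inexact splitting. Here $A_2$ is maximal monotone, $K$ is linear and bounded, $B$ is cocoercive, and
\[
A_1x=Qx-b
\]
with $Q$ bounded, self-adjoint and positive semidefinite. The standard example is the gradient of $\frac12\norm{Hx-f}^2$, for which $Q=H^*H$. We fix a stepsize $\tau>0$ and a number $\kappa>1$ with $1+\tau\norm Q\le\kappa$. Evaluating the resolvent of $\tau A_1$ means solving a linear system with the operator $I+\tau Q$, whose condition number is at most $\kappa$. Our unit of cost is one application of $Q$, which we call a \emph{product}.

\paragraph{Splitting with relative errors.}
Alves, Lorenz and Naldi~\cite{ALN} combined the hybrid proximal extragradient (HPE) method~\cite{SS} with degenerate preconditioning~\cite{BCLN}. For a maximal monotone $\cA$, a positive semidefinite $\cM$ and unit proximal parameters, their iteration reads
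\begin{equation}\label{eq:hpe}
\cM v^k\in\cA\tu^k,\qquad
\norm{v^k+\tu^k-u^{k-1}}_\cM\le\sigma\norm{\tu^k-u^{k-1}}_\cM,\qquad
u^k=u^{k-1}-v^k .
\end{equation}
It gives one method for each problem in~\eqref{eq:problems}: the inexact Douglas--Rachford method of Eckstein and Yao~\cite{EY}, and inexact Chambolle--Pock and Davis--Yin methods. In all three, an inner solver proposes a point $x$ together with the exact value $A_1x$. The rest of the step is then carried out, and $x$ is improved until the inequality in~\eqref{eq:hpe} holds.

\paragraph{The cost of an outer iteration.}
The length of the inner loops is not estimated in~\cite{ALN}, where a remark at the end of Section~2 names it as the obstacle to a total complexity bound. In the experiments of that paper, one or two conjugate gradient (CG) steps per outer iteration were enough when $\sigma$ was close to one.

One could hope for even less. The matrix never changes, the right-hand sides converge, and $Q$ is known for free on the span of all vectors multiplied so far. A solver that stores these vectors might pass most tests without any new product. This leads to our question.
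\begin{quote}
\emph{What is the least number of products per outer iteration with which the relative-error test can be passed, if all earlier work may be reused? Can it tend to zero, or become independent of $\kappa$? How does it depend on $\sigma$?}
\end{quote}

\paragraph{The answer.}
In the worst case the number is of order $\sqrt\kappa$, and the tolerance affects only a lower-order term. Reusing earlier work saves at most a constant factor over a plain warm start. This is so although a good subspace always exists: a solver that was told which vectors to multiply could perform $N$ iterations with about $N^{3/4}$ products, whatever the value of $\kappa$.

\subsection{Related work}
\label{sec:related}

Monteiro and Svaiter~\cite{MS} proved that the HPE method needs $O(\eps^{-2})$ outer iterations to reach residual $\eps$. The closest bound that includes the inner iterations is due to Alves and Geremia~\cite{AG}. It allows nonlinear operators, but it concerns a Douglas--Rachford method with additional prescribed inner tolerances, and each inner loop is charged a factor that is logarithmic in $\eps$. More recent work extends~\eqref{eq:hpe} to warped resolvents~\cite{MR}, or adds Halpern acceleration under prescribed absolute tolerances~\cite{YLHLT}.

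Bounded inner loops are known in several other settings. Liu, Xu and Yin~\cite{LXY} show that a fixed number of inner steps gives a bounded relative error in a primal--dual method, and Kovalev et al.~\cite{KBBGS} meet a relative criterion without logarithmic loss in an accelerated extragradient scheme. Fixed inner budgets also appear in~\cite{BS,CL,HZLGLY}. Our upper bound differs in that its leading term does not depend on the tolerance, although the original test of~\cite{ALN} is enforced at every step, also for a singular preconditioner.

Reusing information along a sequence of linear systems is a classical technique~\cite{Fischer,PSMJM}, and it has been applied inside optimization methods~\cite{EGS}. Lower bounds on matrix--vector products are known for a single system~\cite{Nem,DEM}. They cannot be added up over the outer iterations, because the right-hand sides are strongly correlated and depend on the solver's own errors. We are not aware of an earlier lower bound for the accumulated work in the inner loops of a relative-error method.

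Several of our tools are borrowed. The polynomial in Lemma~\ref{lem:smoothing} is built from Chebyshev polynomials of the fourth kind, which are used for multigrid smoothing in~\cite{Lottes}. Lemma~\ref{lem:incomplete} is a version of Lorentz's estimate for incomplete polynomials~\cite{Lorentz}, and we use it in the spirit of the stability barriers for explicit time stepping~\cite{JN}. The adaptive embedding in Section~\ref{sec:online} is the usual resisting oracle~\cite{Nem,CDHS}, and the slow rotation there is the standard hard example for the proximal point method~\cite{GY}.

\subsection{Contribution}
\label{sec:contribution}

Let $\rho_k$ be the fixed-point residual of the exact method at $u^k$. Our results are the following.
\begin{itemize}
\item In all three methods, warm-started MINRES completes $N$ outer iterations with at most
\[
6\sqrt\kappa\,\Bigl(N+\frac{6}{\sigma^2}\log_2\frac{2\rho_0}{\rho_{N-1}}\Bigr)
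\]
products, and $\rho_N=O(N^{-1/2})$ uniformly in $\sigma$ (Theorem~\ref{thm:upper}).
\item For every $\sigma<1$ and large $N$, every inner solver in the sense of Definition~\ref{def:solver} needs at least $\sqrt\kappa\,N/6$ products on some linear problem on which the residual stays above a multiple of $N^{-1/2}$ (Theorem~\ref{thm:lower}). The total complexity is thus $\Theta(\sqrt\kappa\,\eps^{-2})$ (Corollary~\ref{cor:total}).
\item In finite dimensions there is always a run whose accepted points span a space of dimension $O(N^{3/4})$, up to a logarithmic factor (Theorem~\ref{thm:dimension}). The exponent cannot be lowered (Theorem~\ref{thm:dimension-lower}).
\end{itemize}

\subsection{Notation}
\label{sec:notation}

For a bounded, self-adjoint and positive semidefinite operator $S$ we write $\inner xy_S=\inner x{Sy}$ and $\norm x_S^2=\inner xx_S$. The order of self-adjoint operators is denoted by $\preceq$. We set $t_+=\max\{t,0\}$, and apply this function to symmetric matrices through their eigenvalues. The resolvent of $A$ is $J_A=(I+A)^{-1}$.

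We use one property of MINRES~\cite{PS}. Applied to a system with operator $I+\tau Q$ and a known initial residual $r_0$, it returns after $n$ products a point whose residual has norm
\begin{equation}\label{eq:minres}
\min\bigl\{\norm{p(\tau Q)r_0}\;:\;\deg p\le n,\ p(-1)=1\bigr\}.
\end{equation}
This point differs from the initial one by a combination of the multiplied vectors, so its image under $Q$ needs no further product.

\section{Inner loops of the HPE method with degenerate preconditioning}
\label{sec:hpe}

We first isolate the structure shared by the three methods. Let $\HH$ be a real Hilbert space of \emph{states} with a bounded, self-adjoint and positive semidefinite operator $\cM$. Let $\Pi\colon\HH\to X$ and $\iota\colon X\to\HH$ be linear and bounded, and let $V\colon\HH\times X\to\HH$ be continuous. At the state $u$, the inner system is $x+\tau A_1x=\Pi u$. A \emph{trial} at $u$ is any point $x\in X$, and we associate with it
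\begin{equation}\label{eq:trial}
r=x+\tau A_1x-\Pi u,\qquad e=\iota r,\qquad v=V(u,x),\qquad \tu=u+e-v .
\end{equation}
The \emph{exact trial} at $u$ is the one with $r=0$. We denote its value of $\norm v_\cM$ by $\rho(u)$.

\begin{definition}\label{def:scheme}
These data form a \emph{splitting scheme} if the following conditions hold.
\begin{enumerate}[label=(A\arabic*)]
\item $\Pi\iota=I$, and $\inner{\iota r}{u}_\cM=\inner r{\Pi u}$ for all $r\in X$ and $u\in\HH$.
\item Any two trials $x,x'$, at equal or different states, satisfy
\[
\inner{v-v'}{\tu-\tu'}_\cM\ge\tfrac12\norm{x-x'}_{\tau Q}^2 .
\]
\item There is a state $u^*$ whose exact trial has $v=0$.
\end{enumerate}
\end{definition}

These conditions are verified in Section~\ref{sec:applications}. From (A1) and the Cauchy--Schwarz inequality we get $\norm e_\cM=\norm r$ and $\norm{\Pi u}\le\norm u_\cM$.

Fix a splitting scheme and $\sigma\in(0,1)$. In the notation~\eqref{eq:trial}, the test in~\eqref{eq:hpe} is
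\begin{equation}\label{eq:test}
\norm e_\cM\le\sigma\norm{e-v}_\cM .
\end{equation}
We consider sequences in which $x^k$ is a trial at $u^{k-1}$ and $u^k=u^{k-1}-v^k$, for $k=1,2,\dots$. Such a sequence is a \emph{run} if every $x^k$ satisfies~\eqref{eq:test}. We write $\rho_k=\rho(u^k)$ and $d_0=\norm{u^0-u^*}_\cM$.

The next proposition collects standard consequences of monotonicity. Part ii) is the Fej\'er estimate of~\cite{SS,ALN}.

\begin{proposition}[Basic estimates]\label{prop:basic}
\leavevmode
\begin{enumerate}[label=\roman*)]
\item Every trial at $u$ satisfies $\bigl|\norm v_\cM-\rho(u)\bigr|\le\norm r$. If it violates~\eqref{eq:test}, then $\rho(u)<2\norm r/\sigma$.
\item Every sequence as above satisfies
\[
\norm{u^N-u^*}_\cM^2+\sum_{k=1}^N\norm{e^k-v^k}_\cM^2\le d_0^2+\sum_{k=1}^N\norm{r^k}^2 .
\]
For a run, $\norm{u^N-u^*}_\cM\le d_0$ and $\sum_k\norm{r^k}^2\le d_0^2/(1-\sigma^2)$.
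\item For $k\ge2$, the number $g_k=\inner{v^k-v^{k-1}}{\tu^k-\tu^{k-1}}_\cM\ge0$ satisfies
\[
2g_k=\norm{v^{k-1}}_\cM^2-\norm{v^k}_\cM^2-\norm{v^k-v^{k-1}}_\cM^2
+2\inner{\Pi(v^k-v^{k-1})}{r^k-r^{k-1}} .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\bar v$ belong to the exact trial at $u$. By (A2), $\inner{v-\bar v}{e-v+\bar v}_\cM\ge0$, and hence
\[
\norm{v-\bar v}_\cM^2+\norm{e-v+\bar v}_\cM^2\le\norm r^2 .
\]
This gives the first claim of i), and also $\norm{e-v}_\cM\ge\rho(u)-\norm r$. If~\eqref{eq:test} fails, then $(1+\sigma)\norm r>\sigma\rho(u)$, which gives the second claim.

Since $u^k=\tu^k-e^k$ and $u^{k-1}=\tu^k-(e^k-v^k)$, we have
\[
\norm{u^k-u^*}_\cM^2-\norm{u^{k-1}-u^*}_\cM^2
=\norm{r^k}^2-\norm{e^k-v^k}_\cM^2-2\inner{v^k}{\tu^k-u^*}_\cM .
\]
The inner product is nonnegative by (A2) and (A3). Summation proves the first claim of ii), and~\eqref{eq:test} gives the other two. For iii), insert $\tu^k-\tu^{k-1}=e^k-e^{k-1}-v^k$ and use (A1).
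\end{proof}

The usual estimates for Krylov methods compare the final residual with the initial one. We compare it instead with the term on the right of (A2). Put
\[
m=\lfloor6\sqrt\kappa\rfloor ,
\]
and call $m$ consecutive MINRES steps a \emph{round}.

\begin{lemma}[Smoothing property]\label{lem:smoothing}
Apply MINRES to an inner system, starting from any point $x_0$. Let $x_j$ be the point after $j$ rounds and $r_j$ its residual. Then
\[
\norm{r_j}\le\tfrac13\,7^{1-j}\,\norm{x_i-x_0}_{\tau Q}\qquad\text{for all }i,j\ge1 .
\]
\end{lemma}

\begin{proof}
Let $\ell=\kappa-1$, and let $\nu$ be the least odd integer with $\nu\ge2.1\sqrt\kappa$. There is a polynomial $W$ of degree $(\nu-1)/2$ with $\sin\nu\varphi=W(\sin^2\varphi)\sin\varphi$. Define
\[
p(q)=-q\,\frac{W(q/\ell)^3}{W(-1/\ell)^3}.
\]
Then $p(-1)=1$ and $\deg p=(3\nu-1)/2<3.15\sqrt\kappa+2.5$, so $\deg p\le m$.

Let $\sinh\vartheta=\ell^{-1/2}$ and $s=\sinh\nu\vartheta$, so that $W(-1/\ell)=s\sqrt\ell$. From $\vartheta\ge\tanh\vartheta=\kappa^{-1/2}$ we get $s\ge\sinh2.1>4$. Moreover $s\ge\nu\sinh\vartheta=\nu/\sqrt\ell$. For $q=\ell\sin^2\varphi\in(0,\ell]$, the inequality $|\sin\nu\varphi|\le\nu|\sin\varphi|$ gives
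\[
\frac{(1+q)|p(q)|}{\sqrt q}
=\Bigl(1+\frac1q\Bigr)\frac{|\sin\nu\varphi|^3}{s^3}
\le\frac{1+\nu^2/\ell}{s^3}\le\frac{1+s^2}{s^3}\le\frac27 .
\]
As $p(0)=0$ and $\sqrt q\le(1+q)/2$, it follows that $(1+q)|p(q)|\le\frac27\sqrt q$ and $|p(q)|\le\frac17$ on $[0,\ell]$.

Let $\bar x$ solve the system, so that $r_j=(I+\tau Q)(x_j-\bar x)$. Using $p^j$ in~\eqref{eq:minres} we obtain
\begin{equation}\label{eq:round}
\norm{r_j}\le2\cdot7^{-j}\norm{x_0-\bar x}_{\tau Q}\qquad(j\ge1).
\end{equation}
For $i\ge1$ this implies $\norm{x_i-\bar x}_{\tau Q}\le\frac12\norm{r_i}\le\frac17\norm{x_0-\bar x}_{\tau Q}$. Hence $\norm{x_0-\bar x}_{\tau Q}\le\frac76\norm{x_i-x_0}_{\tau Q}$, and the claim follows from~\eqref{eq:round}.
\end{proof}

The following algorithm only specifies how trials are produced and improved. The test and the update are those of~\cite{ALN}, so the convergence theorems of that paper apply to it.

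\begin{algo}\label{alg:main}
Choose $x^1\in X$, compute $A_1x^1$, and choose $u^0$ with $\Pi u^0=x^1+\tau A_1x^1$. Then $x^1$ is the exact trial at $u^0$. Set $u^1=u^0-v^1$. For $k=2,3,\dots$:
\begin{enumerate}
\item Start MINRES for $x+\tau A_1x=\Pi u^{k-1}$ at $x^{k-1}$ and perform one round.
\item While the current point violates~\eqref{eq:test}, perform another round.
\item Accept the current point as $x^k$ and set $u^k=u^{k-1}-v^k$.
\end{enumerate}
\end{algo}

\begin{theorem}[Total number of products]\label{thm:upper}
Suppose that $\rho_0,\dots,\rho_{N-1}>0$ in Algorithm~\ref{alg:main}. Then the inner loops of the first $N$ iterations are finite, and
\begin{enumerate}[label=\roman*)]
\item $\rho_{N-1}^2\le5d_0^2/N$;
\item during these iterations the test fails at most $6\sigma^{-2}\log_2(2\rho_0/\rho_{N-1})$ times in total;
\item these iterations use at most $6\sqrt\kappa\,\bigl(N+6\sigma^{-2}\log_2(2\rho_0/\rho_{N-1})\bigr)$ products.
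\end{enumerate}
In particular, for $0<\eps\le d_0$ a state with $\rho_N\le\eps$ is reached after at most
\begin{equation}\label{eq:total}
6\sqrt\kappa\,\Bigl(\frac{5d_0^2}{\eps^2}+\frac6{\sigma^2}\log_2\frac{2d_0}{\eps}\Bigr)
\end{equation}
products.
\end{theorem}

\begin{proof}
The inner residuals tend to zero by~\eqref{eq:round}, so the loops are finite by Proposition~\ref{prop:basic}~i). Let $2\le k\le N$. We apply Lemma~\ref{lem:smoothing} with $x_0=x^{k-1}$ and $x_i=x^k$, and then (A2). The residual after $j\ge1$ rounds of iteration $k$ thus satisfies
\begin{equation}\label{eq:eta}
\norm{r_j}^2\le\eta_j^2,\qquad\text{where }\eta_j^2=\tfrac29\,49^{1-j}g_k .
\end{equation}
In particular $\norm{r^k}^2\le g_k/4$. Define
\[
E_k=\norm{v^k}_\cM^2+2\norm{r^k}^2 .
\]
The last two terms in Proposition~\ref{prop:basic}~iii) add up to at most $\norm{r^k-r^{k-1}}^2\le2\norm{r^k}^2+2\norm{r^{k-1}}^2$. Therefore
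\begin{equation}\label{eq:energy}
E_k\le E_{k-1}+4\norm{r^k}^2-2g_k\le E_{k-1}-g_k .
\end{equation}
Since $r^1=0$, parts i) and ii) of Proposition~\ref{prop:basic} also give
\begin{equation}\label{eq:ends}
E_1=\rho_0^2\le d_0^2,\qquad
\rho_{N-1}^2\le\bigl(\norm{v^N}_\cM+\norm{r^N}\bigr)^2\le\tfrac32E_N .
\end{equation}

To prove i), note that $\sum_{k\le N}\norm{r^k}^2\le E_1/4\le d_0^2/4$ by~\eqref{eq:energy}. Proposition~\ref{prop:basic}~ii) then yields $\sum_{k\le N}\norm{e^k-v^k}_\cM^2\le\frac54d_0^2$. By the triangle inequality and the monotonicity of $E_k$,
\[
NE_N\le\sum_{k=1}^NE_k\le\Bigl(\frac{1+\sqrt5}2\Bigr)^2d_0^2+\frac12d_0^2\le\frac{10}3d_0^2 .
\]
Together with~\eqref{eq:ends} this proves i).

For ii), suppose that the test fails exactly $j\ge1$ times in iteration $k$. The last failure gives $\rho_{k-1}<2\eta_j/\sigma$, and~\eqref{eq:eta} gives $\norm{r^k}\le\eta_j$. Hence $\norm{v^k}_\cM\le3\eta_j/\sigma$ and
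\[
E_k\le11\,\eta_j^2/\sigma^2\le3\sigma^{-2}\,49^{1-j}\,(E_{k-1}-E_k).
\]
By concavity of the logarithm,
\[
\log_2\frac{E_{k-1}}{E_k}\ge\log_2\Bigl(1+\frac{\sigma^2}3\,49^{j-1}\Bigr)
\ge\frac{\sigma^2}3\log_2\bigl(1+49^{j-1}\bigr)\ge\frac{\sigma^2}3\,j .
\]
The resulting inequality also holds for $j=0$. Summing over $k$, we find at most $3\sigma^{-2}\log_2(E_1/E_N)$ failures, and ii) follows from~\eqref{eq:ends}.

The first iteration costs one product. Every later one costs one round, plus one round for each failure. This proves iii). Finally, if $N\ge1$ is the first index with $\rho_N\le\eps$, then $\rho_{N-1}>\eps$, and i) and iii) give~\eqref{eq:total}.
\end{proof}

\begin{remark}
MINRES enters only through~\eqref{eq:round}. CG minimizes the residual in the norm of $(I+\tau Q)^{-1}$, so its residual exceeds~\eqref{eq:minres} by a factor of at most $\sqrt\kappa$. Hence Theorem~\ref{thm:upper} also holds for CG, with the length of a round and the bounds on the products multiplied by $1+\lceil\log_{49}\kappa\rceil$.
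\end{remark}

We now turn to what reuse could achieve at best. The \emph{dimension} of a finite run is the dimension of the span of its accepted points $x^k$. It is the least number of products from which all values $A_1x^k$ follow by linearity.

\begin{theorem}[Runs of small dimension]\label{thm:dimension}
Let $X$ be finite-dimensional, $u^0\in\HH$, $N\ge1$ and $0<\eps\le\rho_0$. Put $\Lambda=\ln(1+\rho_0^2/\eps^2)$. Then there is a run of length $N'\le N$ starting at $u^0$, with $N'=N$ or $\rho_{N'}\le2\eps$, whose dimension is at most
\[
C\,\sigma^{-1/2}\Lambda^{1/4}N^{3/4}.
\]
Here $C$ is an absolute constant.
\end{theorem}

\begin{proof}
If $\sigma^2N<\Lambda$, the exact run satisfies the bound. Otherwise put
\[
h=\bigl\lceil(\sigma^2N/\Lambda)^{1/4}\bigr\rceil,\qquad
\delta=\frac{\sigma^2}{72h^3},\qquad
n=2\Bigl(\frac Nh+\frac\Lambda\delta+1\Bigr).
\]
Then $n$ is at most an absolute multiple of $\sigma^{-1/2}\Lambda^{1/4}N^{3/4}$.

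\emph{Step 1: filtered right-hand sides.} For a symmetric operator $0\preceq S\preceq I$ on $X$, define trials by
\begin{equation}\label{eq:filtered}
y^k=\Pi(u^{k-1}-u^0),\qquad x^k=J_{\tau A_1}(\Pi u^0+Sy^k),\qquad k=1,\dots,N,
\end{equation}
without regard to the test. Then $r^k=-(I-S)y^k$. Thus $r^1=0$ and $r^k-r^{k-1}=(I-S)\Pi v^{k-1}$. The last term in Proposition~\ref{prop:basic}~iii) is therefore at most $\norm{\Pi v^k}_{I-S}^2-\norm{\Pi v^{k-1}}_{I-S}^2$. With
\[
G_k=\norm{v^k}_\cM^2-\norm{\Pi v^k}_{I-S}^2+\eps^2
\]
we obtain
\begin{equation}\label{eq:G}
\norm{v^k-v^{k-1}}_\cM^2\le G_{k-1}-G_k,\qquad
\eps^2\le G_k\le\norm{v^k}_\cM^2+\eps^2 .
\end{equation}
In particular $G_k$ is nonincreasing and $\ln(G_1/G_N)\le\Lambda$.

\emph{Step 2: for every $S$, the vectors $y^k$ lie near a small subspace.} Divide $\{1,\dots,N\}$, from left to right, into maximal intervals that have at most $h$ elements and on which $\ln G_k$ varies by at most $\delta$. There are at most $N/h+\Lambda/\delta+1$ of them. If $k$ lies in the interval that starts at $i$, then
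\[
y^k=y^i-(k-i)\Pi v^i-\sum_{l=i}^{k-1}\Pi(v^l-v^i).
\]
By~\eqref{eq:G}, each index in the sum satisfies $\norm{v^l-v^i}_\cM^2\le h(G_i-G_k)\le2h\delta G_k$. Let $Y$ be the span of the vectors $y^i$ and $\Pi v^i$ for all starting indices $i$. Then $\dim Y\le n$ and
\begin{equation}\label{eq:near}
\dist(y^k,Y)\le h\sqrt{2h\delta G_k}=\frac\sigma6\sqrt{G_k},\qquad k=1,\dots,N .
\end{equation}

\emph{Step 3: a consistent choice of $S$.} The set
\[
\mathcal K=\{P=P^*\;:\;0\preceq P\preceq I,\ \tr P\le n\}
\]
is convex and compact. For $P\in\mathcal K$, let $y^k(P)$ and $G_k(P)$ be generated by~\eqref{eq:filtered} with $S=(2P-I)_+$. They depend continuously on $P$. Define
\[
\Gamma(P)=\Bigl\{P'\in\mathcal K\;:\;\norm{(I-P')y^k(P)}\le\frac\sigma6\sqrt{G_k(P)}\ \text{ for }k=1,\dots,N\Bigr\}.
\]
This map has a closed graph and convex values. The values are nonempty, because by~\eqref{eq:near} they contain the orthogonal projection onto $Y$. Kakutani's fixed point theorem provides $P\in\Gamma(P)$.

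For this $P$ we have $\rank S\le2\tr P\le2n$. As $J_{\tau A_1}$ is affine, the points $x^k$ span a space of dimension at most $2n+1$. The inequality $0\le1-(2t-1)_+\le2(1-t)$ on $[0,1]$ gives
\[
\norm{r^k}\le2\norm{(I-P)y^k}\le\frac\sigma3\sqrt{G_k}\le\frac\sigma2\max\{\norm{v^k}_\cM,\eps\}.
\]
If $\norm{v^k}_\cM\ge\eps$, then $(1+\sigma)\norm{r^k}\le\sigma\norm{v^k}_\cM$, which implies~\eqref{eq:test}. If $k$ is the first index with $\norm{v^k}_\cM<\eps$, then $\rho_{k-1}\le2\eps$ by Proposition~\ref{prop:basic}~i), and we take $N'=k-1$. If there is no such index, we take $N'=N$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:dimension} is an existence result. The operator $S$ depends on the whole problem, and the proof gives no way of finding it with few products. Theorem~\ref{thm:lower} shows that an inner solver cannot find it in general.
\end{remark}

\section{Applications to splitting methods}
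\label{sec:applications}

We check that the three algorithms of~\cite{ALN} are splitting schemes, so that Theorems~\ref{thm:upper} and~\ref{thm:dimension} hold for each of them. We assume that the respective problem in~\eqref{eq:problems} has a solution $x^*$. We write $a=A_1x$, and $\Delta$ denotes the difference of a quantity between two trials. Note that $\tau\inner{\Delta a}{\Delta x}=\norm{\Delta x}_{\tau Q}^2$.

\subsection{Inexact Douglas--Rachford}
\label{sec:DR}

The Eckstein--Yao method \cite[Algorithm~2]{ALN} is written in the reduced variable. It corresponds to $\HH=X$, $\cM=\Pi=\iota=I$ and
\begin{equation}\label{eq:DR}
x_2=J_{\tau A_2}(x-\tau a),\qquad V(u,x)=x-x_2 .
\end{equation}
Here $\tu=x_2+\tau a$, and $v=\tau(a+a_2)$ for some $a_2\in A_2x_2$. Consequently
\[
\inner{\Delta v}{\Delta\tu}
=\tau\inner{\Delta a+\Delta a_2}{\Delta x_2}+\tau\inner{\Delta x-\Delta x_2}{\Delta a}
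=\norm{\Delta x}_{\tau Q}^2+\tau\inner{\Delta a_2}{\Delta x_2},
\]
which proves (A2). Condition (A1) is trivial, and (A3) holds with $u^*=x^*+\tau A_1x^*$.

\subsection{Inexact Chambolle--Pock}
\label{sec:CP}

Let $\theta>0$ satisfy $\tau\theta\norm K^2\le1$, where equality is allowed. In \cite[Algorithm~3]{ALN} the states are primal--dual pairs $u=(z,y)$. We multiply the preconditioner used there by $\tau$, which does not change the test, and set
\[
\cM=\begin{bmatrix}I&-\tau K^*\\-\tau K&\frac\tau\theta I\end{bmatrix},\qquad
\Pi u=z-\tau K^*y,\qquad \iota r=(r,0).
\]
Then (A1) holds. The step is
\[
\tilde y=J_{\theta A_2^{-1}}\bigl(y+\theta K(x-\tau(a+K^*y))\bigr),\qquad
V(u,x)=\bigl(\tau(a+K^*y),\,y-\tilde y\bigr).
\]
We have $\tu=(x,\tilde y)$ and $\cM v=\tau(a+K^*\tilde y,\;c-Kx)$, where
\[
c=\theta^{-1}(y-\tilde y)+K\bigl(x-\tau(a+K^*y)\bigr)\in A_2^{-1}\tilde y .
\]
Hence $\inner{\Delta v}{\Delta\tu}_\cM=\norm{\Delta x}_{\tau Q}^2+\tau\inner{\Delta c}{\Delta\tilde y}$, and (A2) follows. For (A3) take $u^*=(x^*,y^*)$ with $y^*\in A_2Kx^*$ and $A_1x^*+K^*y^*=0$.

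\subsection{Inexact Davis--Yin}
\label{sec:DY}

Let $B$ be $1/\beta$-cocoercive and $\tau<2/\beta$, and put $\lambda=1-\tau\beta/4>1/2$. In \cite[Algorithm~4]{ALN}, our $\tau$ and $\lambda$ are called $\gamma$ and $1/(1+\alpha)$. That algorithm corresponds to $\HH=X$, $\cM=\Pi=\iota=I$ and
\[
x_2=J_{\tau A_2}(x-\tau a-\tau Bx),\qquad V(u,x)=\lambda(x-x_2).
\]
Now $\tu=x_2+\tau a+\frac{\tau\beta}4(x-x_2)$, and $x-x_2=\tau(a+a_2+Bx)$ with $a_2\in A_2x_2$. The computation of Section~\ref{sec:DR} gives
\[
\frac1\lambda\inner{\Delta v}{\Delta\tu}
=\norm{\Delta x}_{\tau Q}^2+\tau\inner{\Delta a_2}{\Delta x_2}
+\tau\Bigl(\inner{\Delta(Bx)}{\Delta x_2}+\frac\beta4\norm{\Delta x-\Delta x_2}^2\Bigr).
\]
By cocoercivity, the bracket is at least $\beta^{-1}\norm{\Delta(Bx)-\frac\beta2(\Delta x-\Delta x_2)}^2\ge0$. This proves (A2). Conditions (A1) and (A3) hold as in Section~\ref{sec:DR}.

\begin{remark}\label{rem:special}
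The Douglas--Rachford scheme is the Davis--Yin scheme with $B=0$ and $\beta=0$. It is also the Chambolle--Pock scheme with $K=I$ and $\theta=1/\tau$, written in the variable $z-\tau y$. The lower bounds of the next section therefore apply to all three families of methods.
\end{remark}

\section{Worst-case examples}
\label{sec:examples}

We show that Theorems~\ref{thm:upper} and~\ref{thm:dimension} are sharp. Both examples use the scheme~\eqref{eq:DR} with $b=0$ and $u^*=0$. After rescaling $Q$ and $A_2$ we may assume $\tau=1$.

\subsection{A lower bound for all inner solvers}
\label{sec:online}

\begin{definition}\label{def:solver}
An \emph{inner solver} is a deterministic procedure with unlimited memory and arithmetic. It is given $\kappa$, $\sigma$, $N$ and a point $x^1$. As in Algorithm~\ref{alg:main}, its first product is $Qx^1$, and the initial state is $u^0=x^1+Qx^1$. It may then do the following in any order.
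\begin{enumerate}[label=(\alph*)]
\item Request the product $Q\xi$ for any vector $\xi$.
\item Submit a trial $x$ from the span of the vectors multiplied so far, and receive $x_2=J_{A_2}(x-Qx)$ free of charge.
\item Accept a submitted trial that satisfies~\eqref{eq:test}, which advances the state.
\end{enumerate}
\end{definition}

The restriction in (b) expresses that the method needs the exact value $Qx$, and that this value is obtained from products and linearity. The definition includes Algorithm~\ref{alg:main}. It also includes Krylov methods with any warm start, extrapolation, deflation or recycling, and preconditioners learned from earlier products.

The obstacle for all of them is visible in~\eqref{eq:DR}. A vector reaches the resolvent of $A_2$ only after multiplication by $I-Q$. Passing through this resolvent $\mu$ times therefore produces a polynomial in $Q$ with a zero of order $\mu$ at $1$. The next lemma shows that such a polynomial needs degree of order $\mu\sqrt\kappa$ if it is to be moderate on the spectrum without being negligible at $0$.

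\begin{lemma}[Polynomials with a multiple zero]\label{lem:incomplete}
Let $\ell\ge1$, and let $q_1,\dots,q_L$ be the zeros of the Chebyshev polynomial of degree $L$ for the interval $[0,\ell]$. If the real polynomial $p$ has degree at most $n<L$ and is divisible by $(1-q)^\mu$, then
\[
|p(0)|\le9^{-\mu}\exp\Bigl(\frac{6n}{\sqrt\ell}\Bigr)\Bigl(2\sum_{i=1}^Lp(q_i)^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $c_0,\dots,c_{L-1}$ be the Chebyshev coefficients of $p$. By discrete orthogonality, $\frac1L\sum_ip(q_i)^2=c_0^2+\frac12\sum_{l\ge1}c_l^2$. The Cauchy--Schwarz inequality then gives
\[
\max_{[0,\ell]}|p|\le\sum_l|c_l|\le\Bigl(2\sum_ip(q_i)^2\Bigr)^{1/2}.
\]
Bernstein's inequality \cite[Chapter~4]{DL} states that $|p(\zeta)|\le\exp(ng)\max_{[0,\ell]}|p|$ for complex $\zeta$, where $g\ge0$ is defined by $\cosh g=(|\zeta|+|\zeta-\ell|)/\ell$. On the circle $|\zeta-1|=9$ we have $1+g^2/2\le\cosh g\le1+18/\ell$, so $g\le6/\sqrt\ell$. It remains to apply the maximum principle to $p(\zeta)/(1-\zeta)^\mu$ in this circle and to evaluate at $\zeta=0$.
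\end{proof}

\begin{theorem}[Products needed by any inner solver]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\kappa>1$ and $\sigma\in(0,1)$, and let $N\ge C\bigl((1-\sigma)^{-1}+\ln\kappa\bigr)$ be even. For every inner solver there are a Euclidean space $X$, a symmetric matrix $0\preceq Q\preceq(\kappa-1)I$, a skew-symmetric matrix $A_2$ and a point $x^1$ with $d_0\le1$ such that
\begin{enumerate}[label=\roman*)]
\item every run from $u^0$ satisfies $\rho_k\ge\frac1{32}\sqrt{(1-\sigma^2)/N}$ for $k\le N$;
\item the solver does not complete $N$ iterations with fewer than $\sqrt\kappa\,N/6$ products.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the problem.} Put
\[
\ell=\kappa-1,\quad
\omega=\frac18\sqrt{\frac{1-\sigma^2}N},\quad
h=\Bigl\lceil\frac\pi{2\omega}\Bigr\rceil,\quad
L=\lceil\sqrt\kappa\,N\rceil,\quad
\eta=\frac1{\kappa\sqrt L}.
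\]
Choose an odd $M>N+h$, index the coordinates of $\R^M$ by $j=0,\dots,M-1$, and let $U$ be the cyclic shift that moves coordinate $j$ to $j+1$. The space
\[
Z=\R^2\times(\R^M)^{L+1}
\]
consists of a plane and of blocks numbered $i=0,\dots,L$. Let $q_0=0$, and let $q_1,\dots,q_L$ be the Chebyshev zeros for $[0,\ell]$. We define two operators on $Z$. The operator $\hat Q$ is zero on the plane and equals $q_iI$ on block $i$. The operator $R$ rotates the plane by the angle $2\arcsin\omega$ and equals $U$ on every block.

Since $R$ is orthogonal and does not have the eigenvalue $-1$, the matrix $\hat A=(I-R)(I+R)^{-1}$ is skew-symmetric. Its resolvent is $T=\frac12(I+R)$. We put $F=\frac12(I-R)$, and use the same letters for the restrictions to a block.

Let $y\in\R^M$ have the entries $y_j=\sqrt{2/h}\,\sin(\pi j/h)$ for $j\le h$, and zero otherwise. Then $\norm y=1$ and $\norm{F^*y}=\norm{Fy}=\sin\frac\pi{2h}\le\omega$. With a unit vector $c\in\R^2$ set
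\[
\hat x=\tfrac12(c;\,y,\eta y,\dots,\eta y).
\]
Finally let $\dim X=\dim Z+L$. For a linear isometry $\Phi\colon Z\to X$, to be chosen in Step~3, we take
\[
Q=\Phi\hat Q\Phi^*,\qquad A_2=\Phi\hat A\Phi^*,\qquad x^1=\Phi\hat x .
\]
Then $J_{A_2}=\Phi T\Phi^*+I-\Phi\Phi^*$ and $d_0^2=\norm{(I+\hat Q)\hat x}^2\le3/4$.

\emph{Step 2: every run moves $y$ by $N/2$ coordinates.} Let $\Phi$ be arbitrary, consider any run of length at most $N$, and put $w^k=\Phi^*u^k$. Proposition~\ref{prop:basic}~ii) gives
\begin{equation}\label{eq:budget}
\norm{w^k}\le1,\qquad \omega\sum_{k}\norm{r^k}\le\frac18 .
\end{equation}
The operator $\hat Q$ vanishes on the plane and on block $0$. On these two components, \eqref{eq:DR} therefore reads $w^k=Tw^{k-1}-F\Phi^*r^k$, so that
\begin{equation}\label{eq:duhamel}
w^k=T^kw^0-\sum_{l=1}^kT^{k-l}F\Phi^*r^l .
\end{equation}
On the plane, $T$ and $F$ multiply norms by $\sqrt{1-\omega^2}$ and $\omega$. The planar component of $w^k$ thus has norm at least $\frac12(1-\frac N2\omega^2)-\frac18\ge\frac14$. Hence $\rho_k\ge\omega/4$, which is i).

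On block $0$ we have $T^2=U(I-F^*F)$ and $0\preceq F^*F\preceq I$. Bernoulli's inequality gives
\[
\inner{T^Ny}{U^{N/2}y}=\inner{(I-F^*F)^{N/2}y}{y}\ge1-\tfrac N2\omega^2 .
\]
Suppose that the run has length $N$. By~\eqref{eq:budget} and~\eqref{eq:duhamel}, the inner product of block $0$ of $w^N$ with $U^{N/2}y$ is at least $\frac14$. Write $w_{i,j}$ for coordinate $j$ of block $i$. The unit vector $U^{N/2}y$ has fewer than $h$ nonzero coordinates, all beyond $N/2$. Therefore
\begin{equation}\label{eq:front}
|w^N_{0,j}|\ge\frac1{4\sqrt h}\qquad\text{for some }j\ge N/2 .
\end{equation}

\emph{Step 3: the states that $n$ products can reach.} Let $Z_n$ be the space of all $w\in Z$ for which there are polynomials $p_0,\dots,p_{M-1}$ with
\begin{equation}\label{eq:Zn}
w_{0,j}=p_j(0),\qquad w_{i,j}=\eta\,p_j(q_i)\ \ (i\ge1),\qquad
\deg p_j\le n,\qquad (1-q)^{(j-h)_+}\mid p_j .
\end{equation}
The planar component is unrestricted. These spaces increase with $n$, and
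\begin{equation}\label{eq:chain}
\hat x\in Z_0,\qquad \hat QZ_{n-1}\subset Z_n,\qquad T(I-\hat Q)Z_{n-1}\subset Z_n .
\end{equation}
For the last inclusion, note that $R(I-\hat Q)$ places the polynomial $(1-q)p_j$ at coordinate $j+1$, and that no divisibility is required at coordinate $0$.

We define $\Phi$ while the solver runs, starting with any isometry on $Z_0$. When the solver requests its $n$-th product $Q\xi_n$, the map $\Phi$ has been defined on $Z_{n-1}$. Decompose
\[
\xi_n=\Phi\xi_n'+\zeta_n,\qquad \xi_n'\in Z_{n-1},\quad\zeta_n\perp\Phi Z_{n-1},
\]
and extend $\Phi$ isometrically to $Z_n$, keeping its range orthogonal to $\zeta_1,\dots,\zeta_n$. We do this for at most $L$ products, and finally extend $\Phi$ to $Z$ under the same constraint. The dimension of $X$ leaves room for all these extensions.

For the final isometry we have $\Phi^*\xi_n=\xi_n'$. So every trial $x$ submitted after $n$ products has $\Phi^*x\in Z_{n-1}$. By~\eqref{eq:chain}, all answers given at that stage are determined by the part of $\Phi$ already defined, and the construction is consistent. Moreover
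\[
v=x-x_2=\Phi\bigl(I-T(I-\hat Q)\bigr)\Phi^*x\in\Phi Z_n .
\]
As $w^0\in Z_1$, every state reached with $n\le L$ products satisfies $w^k\in Z_n$.

\emph{Step 4: counting degrees.} Suppose that the solver completes $N$ iterations with $n$ products. We may assume $n<L$. Let $p=p_j$ be the polynomial in~\eqref{eq:Zn} for $w^N$ and the coordinate $j$ from~\eqref{eq:front}. It is nonzero and divisible by $(1-q)^\mu$ with $\mu=N/2-h$. From $\norm{w^N}\le1$ we get $\sum_{i\geq1}p(q_i)^2\le\kappa^2L$. Put
\[
\mu'=\mu-\log_9\bigl(4\kappa\sqrt{2Lh}\bigr).
\]
We have $h=O\bigl(\sqrt{N/(1-\sigma)}\bigr)$, so $\mu\ge\mu'\ge0.495N$ if the constant $C$ is large enough.

Since $p\ne0$, we have $n\ge\mu'$. If $\ell\ge1$, then~\eqref{eq:front} and Lemma~\ref{lem:incomplete} give in addition $n\ge\frac{\ln9}6\sqrt\ell\,\mu'\ge0.36\sqrt\ell\,\mu'$. In all cases,
\[
n\ge\mu'\max\{1,\,0.36\sqrt\ell\}
\ge\frac{0.495\,N\sqrt{1+\ell}}{\sqrt{1+0.36^{-2}}}\ge\frac{\sqrt\kappa\,N}6 .\qedhere
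\]
\end{proof}

By part i), the logarithmic term in Theorem~\ref{thm:upper}~iii) is $O(\log N)$ on this example for fixed $\sigma$. The leading terms of the two bounds differ by the factor $36$, for all $\kappa$ and $\sigma$.

\begin{corollary}[Total complexity]\label{cor:total}
Fix $\sigma\in(0,1)$. Over all problems with $d_0\le1$ and $1+\tau\norm Q\le\kappa$, the worst-case number of products that the best inner solver needs to reach a state with $\rho_k\le\eps$ is
\[
\Theta\bigl(\sqrt\kappa\,\eps^{-2}\bigr)\qquad\text{for }\eps\le c\,(1+\ln\kappa)^{-1/2}.
\]
The number $c>0$ and the implied constants depend only on $\sigma$.
\end{corollary}

\begin{proof}
The upper bound is~\eqref{eq:total}. For the lower bound, apply Theorem~\ref{thm:lower} with the largest even $N<(1-\sigma^2)/(32\eps)^2$.
\end{proof}

The corollary measures the cost of carrying out the relative-error method. It does not bound the cost of solving the inclusion by other means.

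\subsection{A lower bound for the dimension of a run}
\label{sec:offline}

The second example makes no assumption on how the trials are found. One coordinate acts as a clock, and it pushes the other coordinates one after another.

\begin{theorem}[The exponent $3/4$ is sharp]\label{thm:dimension-lower}
For every $\sigma\in(0,1)$ there is $c_\sigma>0$ with the following property. For all large $N$ there are a finite-dimensional problem and a state $u^0$ with $\rho_0=1$ such that every run of length $N$ from $u^0$ has $\rho_k\ge1/5$ for all $k\le N$, and has dimension at least $c_\sigma N^{3/4}$.
\end{theorem}

For this problem, Theorem~\ref{thm:dimension} with $\eps=1/11$ gives a run of length $N$ and dimension $O(\sigma^{-1/2}N^{3/4})$, since the bound on $\rho_k$ also holds for shorter runs, which can be extended by exact steps.

\begin{proof}
Let $2\le h\le\sqrt N$ be an integer, to be chosen at the end, and let $n=\lfloor N/h\rfloor$. The letter $C$ denotes constants that depend only on $\sigma$.

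\emph{Step 1: the problem.} Put $s_k=N(1-1/N)^k$. For $1\le k\le N$ we have $s_k\ge N/4$ and $\frac14\le s_{k-1}-s_k\le1$. Define $\gamma\colon\R\to\R^n$ by
\[
\gamma_j(t)=\dist\bigl(t,\R\setminus(s_{jh},s_{(j-1)h})\bigr),\qquad j=1,\dots,n .
\]
The intervals are disjoint, so $\gamma$ is $1$-Lipschitz and $\norm{\gamma(t)}\le h\le\sqrt N$. On $X=\R\times\R^n$ the map
\[
R(t,y)=\bigl((1-2/N)t,\;N^{-1/2}\gamma(t)\bigr)
\]
is nonexpansive, because $(1-2/N)^2+1/N\le1$. Hence $\frac12(I+R)$ is the resolvent of a maximal monotone operator $A_2$. Take $Q=0$ and $u^0=(N,0)$. Then $u^*=0$ is a fixed point, $d_0=N$ and $\rho_0=1$.

Consider a run, and write $u^k=(t_k,y^k)$ and $x^k=u^{k-1}+e^k=(\hat t_k,\hat y^k)$. The subscripts $t$ and $y$ denote the two components of $e^k$ and $v^k$. By~\eqref{eq:DR},
\begin{equation}\label{eq:clock}
v^k_t=\hat t_k/N,\qquad v^k_y=\tfrac12(\hat y^k-f^k),\qquad
\text{where }f^k=N^{-1/2}\gamma(\hat t_k),\quad\norm{f^k}\le1 .
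\end{equation}

\emph{Step 2: the errors are bounded on average.} Proposition~\ref{prop:basic}~ii) gives $\norm{x^k}\le CN$, so $|v^k_t|\le C$. The test~\eqref{eq:test} implies $\norm{e^k}\le C\norm{v^k}$ and $2\inner{e^k}{v^k}\le\norm{v^k}^2$. Hence
\[
2\inner{e_y^k}{v_y^k}\le\norm{v_y^k}^2+C\bigl(1+\norm{v_y^k}\bigr).
\]
Using $y^k=y^{k-1}-v^k_y$ and $y^{k-1}=2v^k_y-e^k_y+f^k$, we find
\[
\norm{y^k}^2-\norm{y^{k-1}}^2=-3\norm{v_y^k}^2+2\inner{v^k_y}{e^k_y-f^k}\le C-\norm{v^k_y}^2 .
\]
Since $y^0=0$, summation gives $\sum_k\norm{v^k}^2\le CN$. The same bound follows for $\sum_k\norm{e^k}^2$ and $\sum_k\norm{y^k}^2$.

From $t_k=(1-1/N)t_{k-1}-e^k_t/N$ we now get $|t_k-s_k|\le\frac1N\sum_l\norm{e^l}\le C$. So $\rho_k\ge t_k/N\ge1/5$ for large $N$, and
\begin{equation}\label{eq:averages}
\sum_{k=1}^N\Bigl(|\hat t_k-s_{k-1}|^2+\norm{y^k}^2\Bigr)\le CN .
\end{equation}

\emph{Step 3: the accepted points see most coordinates.} Let $b_1,\dots,b_n$ be the standard basis of $\R^n$. Put
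\[
I_j=\{(j-1)h+1,\dots,jh\},\qquad
\chi_j(k)=\frac1h\dist\bigl(k-1,\R\setminus((j-1)h,jh)\bigr).
\]
By~\eqref{eq:clock}, $\hat y^k=f^k+2(y^{k-1}-y^k)$. If $\chi_j(k)\ne0$, then $\gamma(s_{k-1})=\gamma_j(s_{k-1})b_j$ and $\gamma_j(s_{k-1})\ge\frac h4\chi_j(k)$. Therefore
\begin{equation}\label{eq:window}
\sum_k\chi_j(k)\hat y^k=\lambda_jb_j+\zeta_j,\qquad
\lambda_j=\frac1{\sqrt N}\sum_k\chi_j(k)\gamma_j(s_{k-1})\ge\frac{h^2}{64\sqrt N},
\end{equation}
where we used $\sum_k\chi_j(k)^2\ge h/16$. The Lipschitz property of $\gamma$ and summation by parts bound the remainder by
\[
\norm{\zeta_j}\le\frac1{\sqrt N}\sum_{k\in I_j}|\hat t_k-s_{k-1}|+\frac2h\sum_{k\in I_j}\norm{y^k}.
\]
The Cauchy--Schwarz inequality and~\eqref{eq:averages} give $\sum_j\norm{\zeta_j}^2\le C(h+N/h)\le Cn$.

Let $Y\subset\R^n$ be the span of $\hat y^1,\dots,\hat y^N$, and let $P$ be the orthogonal projection onto $Y^\perp$. By~\eqref{eq:window} we have $Pb_j=-P\zeta_j/\lambda_j$, so
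\[
n-\dim Y=\sum_{j=1}^n\norm{Pb_j}^2\le C\,n\,\frac N{h^4}.
\]
With this last constant choose $h=\lceil(2CN)^{1/4}\rceil$, which is admissible for large $N$. Then $\dim Y\ge n/2\ge c_\sigma N^{3/4}$. The dimension of the run is at least $\dim Y$.
\end{proof}

\begin{remark}
Two cases remain open. First, a solver might evaluate $J_{A_2}$ at arbitrary points, outside the outer method. Theorem~\ref{thm:lower} does not cover such a solver. Theorem~\ref{thm:dimension-lower} shows that it still needs at least of the order of $N^{3/4}$ products, but we do not know the exact order. Second, the operators $A_2$ in our examples are not subdifferentials. The upper bounds hold for convex minimization, including the test problems of~\cite{ALN}, but we have not shown that they are sharp within that class.
\end{remark}

\end{document}
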